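# Learning Tight Partial Identification from Samples of an Unmeasured Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification (PI) of a causal effect can be sharpened by the marginal distribution $\mathbb P(U)$ of an unmeasured confounder. For binary treatment and outcome, Zhang (2024) showed that a vanilla bound on $\mathbb P(y\mid do(x))$ improves exactly when the subset sums of $\mathbb P(U)$ miss a certain interval. We determine how far this theory can be carried when $\mathbb P(X,Y)$ is known but $\mathbb P(U)$, of arbitrary finite cardinality, is seen only through $n$ independent draws. For an interval of length $t$ inside $[1/4,3/4]$, its distance from the subset sums has minimax estimation and testing rate
$$\min\{(nt\log(e/t))^{-1/2},\ (n\log n)^{-1/3}\}.$$
The graph of the tight PI region, as $\mathbb P(X,Y)$ varies, has minimax Hausdorff risk of order $(n\log n)^{-1/3}$, and empirical frequencies do not attain it. Under strict overlap, this is also the minimax rate for the tight lower bound on the average treatment effect at one fixed, explicit $\mathbb P(X,Y)$.

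## 1. Introduction

Observational studies often lack a variable $U$ that influences both the treatment $X$ and the outcome $Y$. The table $\mathbb P(X,Y)$ then places $\mathbb P(y\mid do(x))$ only within the *vanilla bound* $[\mathbb P(x,y),\,\mathbb P(x,y)+\mathbb P(\neg x)]$ (Manski, 1990; Tian & Pearl, 2000).

One remedy is to obtain the marginal $\mathbb P(U)$ from another source (Li & Pearl, 2022; Li et al., 2023). Zhang (2024) found the tight region in this setting and reduced the question of whether $\mathbb P(U)$ helps to a subset-sum problem. From this he drew advice on when information about $U$ is worth collecting.

What a survey of $U$ delivers, however, is a sample. If $U$ has $d_u$ values, sampling can move a subset sum by order $\sqrt{d_u/n}$, while the gaps that make $\mathbb P(U)$ informative can have width of order $1/d_u$. We therefore ask how much of the population improvement any procedure can recover from $n$ draws of $U$. We take $X$ and $Y$ binary and the table known, and we place no bound on $d_u$. Our contributions are the following.

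- We find the minimax rate for testing Zhang's criterion and for estimating the margin by which it holds. The lower bound applies to every positive table with $1/4\le\mathbb P(x,y)<\mathbb P(x)\le3/4$.
- We show that the graph of the tight PI region can be learned in Hausdorff distance at rate $(n\log n)^{-1/3}$ and no faster. A single estimator of the marginal attains this rate at every cardinality.
- Under strict overlap, we give a fixed table at which the tight lower bound on the average treatment effect (ATE) has this same minimax rate. In particular, it has no uniformly root-$n$ estimator.

Section 2 gives the framework and earlier work. Sections 3 and 4 treat the criterion and the PI region. Section 5 gives two examples, and Section 6 concludes. Proofs are in the supplement.

## 2. Framework, notation and literature review

**Framework and notations.** The causal graph has edges $U\to X$, $U\to Y$ and $X\to Y$. The marginal $p=(p_u)$ of $U$ is any finitely supported distribution on $\mathbb N$, and we call its masses *atoms*. A *model on $p$* consists of numbers $e_u,\rho_{0u},\rho_{1u}\in[0,1]$. Here $e_u$ is the probability of $X=1$ in stratum $u$, and $\rho_{xu}$ is the probability of $Y=1$ in that stratum under treatment $x$. Write
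$$P_{xy}=\mathbb P(X=x,Y=y),\qquad \theta_x=\mathbb P(Y=1\mid do(x))=\sum_up_u\rho_{xu},\qquad \mathrm{ATE}=\theta_1-\theta_0 .$$
The tight PI region of a quantity is the set of its values over all models on $p$ with the given table. We observe $n\ge2$ independent draws from $p$, not linked to $(X,Y)$. Procedures may be randomized.

For a closed interval $I$, let
$$D(p,I)=\min_{S}\operatorname{dist}\big(p(S),I\big),\qquad p(S)=\sum_{u\in S}p_u .$$
By relabelling, it suffices to state Zhang's criterion for the lower bound on $\theta_1$. Put
$$a=P_{11},\qquad t=P_{10},\qquad b=a+t,\qquad I=[a,b],\qquad \Delta(p)=D(p,I).$$
For a table with positive cells, Theorem 4.1 of Zhang (2024) says that the tight lower bound equals the vanilla value $a$ if and only if $\Delta(p)=0$. His Proposition 4.6 uses $\Delta(p)$ to measure the improvement.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Distances in $\mathbb R^k$, including the Hausdorff distance $d_H$, use the maximum norm. Set
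$$r_n=(n\log n)^{-1/3},\qquad h=\max\{t,r_n\},\qquad r(n,t)=\big(nh\log(e/h)\big)^{-1/2}.$$
The function $h\log(e/h)$ increases on $(0,1]$, and $\log(e/r_n)\asymp\log n$. Hence
$$r(n,t)\asymp\min\{(nt\log(e/t))^{-1/2},\,r_n\},\qquad n^{-1/2}\le r(n,t)\le Ch. \tag{1}$$

**Literature review.** Two lines of work are relevant. The first tightens causal bounds using the confounder's marginal (Li & Pearl, 2022; Li et al., 2023; Zhang, 2024), its entropy (Jiang et al., 2023), or its number of types in a Gaussian mixture model (Jun & Zincenko, 2026). Zhang's paper is the closest to ours, and it treats $p$ as exact.

The second estimates nonsmooth functionals by approximation and moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). These methods save a logarithmic factor when estimating the $\ell_1$ distance from uniformity (Valiant & Valiant, 2011; Jiao et al., 2018). Our lower bound embeds a tolerant testing problem of the kind studied by Canonne et al. (2022) into the subset-sum criterion. Moment-matched priors with small absolute means come from that work, although we give our own short construction.

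Our estimator follows the plan of Han et al. (2018): group the atoms using a pilot sample, then fit each group. Their guarantee concerns sorted $\ell_1$ loss and deteriorates with $d_u$, so it does not give our rates. Size-independent sampling algorithms are also known for knapsack (Ito et al., 2012), but there a sampled item reveals its weight. Our main new ingredient is a stability lemma showing that PI regions depend on $p$ only through groupwise statistics that can be estimated at every cardinality.

## 3. Learning whether the marginal is informative

**Theorem 3.1 (Minimax rate for the criterion).** *Fix a table with positive cells and $n\ge2$.*

*(i) There is an estimator with $\sup_p\mathbb E|\hat\Delta-\Delta(p)|\le C\,r(n,t)$.*

*(ii) Suppose $I\subseteq[1/4,3/4]$. For every test of*
$$\Delta(p)=0\qquad\text{against}\qquad\Delta(p)\ge c\,r(n,t),$$
*the two worst-case error probabilities sum to at least $1/2$. This remains true if $d_u\le C(1/h+h/t)$.*

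Thresholding an estimator gives a test. Thus, for the tables in (ii), $r(n,t)$ is the minimax rate for both estimation and testing. Equivalently, detecting a small margin $\varepsilon$ takes
$$n\asymp\min\Big\{\frac1{\varepsilon^2\,t\log(e/t)},\ \frac1{\varepsilon^3\log(e/\varepsilon)}\Big\}$$
draws. For a fixed table the rate is eventually parametric, with $1/t$ playing the role of the cardinality. The cube-root rate applies when the cell $t$ is smaller than $r_n$.

The exponent has a simple source. If $p$ is uniform on an odd number $d$ of values, its subset sums miss $1/2$ by $1/(2d)$. A perturbation of $\ell_1$ size of order $1/d$ can close this gap. A sample resolves the size of that perturbation only to order $\sqrt{d/(n\log d)}$, and the two scales meet at $d\asymp(n\log n)^{1/3}$. Part (i) shows that no other arrangement of atoms is harder.

Part (ii) also limits confidence bounds. If $\Delta(p)=0$, some compatible model has $\theta_1=a$. A lower confidence bound with uniform 90% coverage can then exceed $a$ with probability at most $0.1$. Hence, for the tables in (ii), there is a marginal with $\Delta(p)\ge c\,r(n,t)$ at which that confidence bound fails to beat the vanilla value with probability at least $1/3$.

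## 4. Learning the tight identification region

### 4.1. The graph of the region

For a nonempty compact $V\subseteq[0,1]^k$, define
$$\mathcal S_V(p)=\Big\{\sum_up_uv_u:\ v_u\in V\Big\}.$$
For $0\le\eta<1/2$, let
$$V_\eta=\big\{(e\rho_1,\ e(1-\rho_1),\ (1-e)\rho_0,\ \rho_1,\ \rho_0):\ e\in[\eta,1-\eta],\ \rho_0,\rho_1\in[0,1]\big\}.$$
Then $\mathcal G(p)=\mathcal S_{V_0}(p)$ consists of all vectors $(P_{11},P_{10},P_{01},\theta_1,\theta_0)$ compatible with $p$. We call it the *PI graph*. Its slice at a table is the tight joint region of $(\theta_1,\theta_0)$.

**Theorem 4.1 (Minimax rate for the PI graph).** *For $n\ge2$,*
$$\inf_{\hat{\mathcal G}}\ \sup_p\ \mathbb E\,d_H\big(\hat{\mathcal G},\mathcal G(p)\big)\asymp(n\log n)^{-1/3}.$$
*The lower bound already holds over $d_u\le C(n\log n)^{1/3}$. The upper bound is attained by $\mathcal G(\hat p)$, where the estimator $\hat p$ satisfies*
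$$\sup_p\mathbb E\,d_H\big(\mathcal S_V(\hat p),\mathcal S_V(p)\big)\le Ck^3r_n \tag{2}$$
*for every $k$ and every nonempty compact $V\subseteq[0,1]^k$. This estimator uses no knowledge of $d_u$, $k$ or $V$.*

The set $V$ describes the mechanisms allowed in one stratum. Thus (2) also covers finite-valued treatments and outcomes, and counterfactual probabilities, provided that all strata choose freely from the same set of mechanisms.

### 4.2. A fixed table under overlap

A model has *$\eta$-overlap* if $\eta\le e_u\le1-\eta$ for all $u$. Zhang does not impose this assumption. With it, closeness of graphs implies closeness of their slices.

**Theorem 4.2 (Minimax rate for the tight bounds).** *Fix $0<\eta<1/2$, and compute tight regions over models with $\eta$-overlap.*

*(i) For every $p$ and every table with $\mathbb P(X=1)\in[\eta,1-\eta]$, the tight regions of $\theta_0$, $\theta_1$ and the ATE computed from $\hat p$ have expected Hausdorff error at most $Cr_n/\eta$.*

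*(ii) At the table*
$$P_{11}=P_{00}=\frac{1-\eta}2,\qquad P_{10}=P_{01}=\frac\eta2, \tag{3}$$
*every estimator of the tight lower bound on $\theta_1$, or on the ATE, has worst-case expected error at least $c(1-2\eta)r_n$.*

For example, $\eta=1/4$ gives cell probabilities $3/8$ and $1/8$. The proof shows that at (3) the ATE is identified as strictly positive exactly when no event of $U$ has probability $1/2$.

## 5. Auxiliary examples

The first example shows that inserting observed frequencies into the tight region loses a factor of at least order $(\log n)^{1/3}$.

**Proposition 5.1.** *Let $\bar p$ be the empirical distribution. For all sufficiently large $n$, there is a uniform distribution $p$ with $\mathbb E\,d_H(\mathcal G(\bar p),\mathcal G(p))\ge cn^{-1/3}$.*

The second explains why Theorem 4.1 concerns the graph. Take $\mathbb P(X=1)=1/4$ and let $t\to0$. By the binary formula of Zhang (2024, Theorem 3.3), the tight lower bound on $\theta_1$ tends to $1/4$ for $p=(1/4,3/4)$. It tends to $3/4$ for $p=(1/4-\sqrt t,\,3/4+\sqrt t)$. At any fixed $n$, these marginals become indistinguishable. Without overlap, the endpoints therefore cannot be estimated consistently uniformly over tables.

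## 6. Discussion

The cost of learning the PI graph stops growing with the confounder's cardinality. Accuracy $\varepsilon$ takes order $\varepsilon^{-3}/\log(1/\varepsilon)$ draws in the worst case, and confounders with order $1/\varepsilon$ values already require that many.

Our results concern sample size. We have not optimized constants or established computational efficiency. It remains open to find the exact rates when $d_u$ is known to be small, and to treat restrictions that link different strata.

---

# Supplement

Appendix A proves the testing lower bound. Appendix B proves the stability lemma, and Appendix C constructs the estimator. Appendices D–F deduce the remaining results. Throughout, $\Delta_*(p)=D(p,\{1/2\})$.

## A. The proof of Theorem 3.1(ii)

**Lemma A.1.** *For every integer $m\ge2$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$, whose absolute means $\mu_i=\mathbb E_{\nu_i}|\xi|$ satisfy*
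$$\mu_0-\mu_1\ge\frac1{60m},\qquad \mu_0\le\frac2m .$$

*Proof.* Let
$$F(\phi)=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{\mathrm ij\phi}=\frac{\sin^2(m\phi/2)}{m\sin^2(\phi/2)},\qquad J=F^2.$$
The trigonometric polynomial $J$ has degree $2m-2$. Its Fourier coefficients are nonnegative and sum to $m^2$. Its constant coefficient is $Z=(2m^2+1)/(3m)\in[2m/3,m]$.

Put $M=4m$, $\Gamma_1=\{2\pi j/M:0\le j<M\}$ and $\Gamma_0=\Gamma_1+\pi/M$. On either grid, a trigonometric polynomial of degree less than $M$ averages to its constant coefficient. Define $\nu_i$ by drawing $\phi\in\Gamma_i$ with probability $J(\phi)/(MZ)$ and setting $\xi=\pm\sin(\phi/2)$ with a fair sign.

Odd moments vanish. For $2l\le m$, the polynomial $J(\phi)\sin^{2l}(\phi/2)$ has degree less than $M$, so the even moments agree. Since $J(\phi)\sin^2(\phi/2)\le F(\phi)/m$, we have $\mathbb E\xi^2\le1/(mZ)$. This gives $\mu_0\le2/m$.

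The Fourier coefficients of $|\sin(\phi/2)|$ are $s_j=2/(\pi(1-4j^2))$, which are negative for $j\ne0$. Let $f(\phi)=J(\phi)|\sin(\phi/2)|$. Averaging its absolutely convergent Fourier series over the two grids gives
$$\mu_0-\mu_1=-\frac2Z\sum_{l\text{ odd}}\hat f(lM),\qquad \hat f(lM)=\sum_{|j|\le2m-2}\hat J(j)\,s_{lM-j}\le0 .$$
For $l=\pm1$ we have $|lM-j|\le6m$, so $-\hat f(\pm M)\ge1/(72\pi)$. Hence $\mu_0-\mu_1\ge1/(18\pi m)\ge1/(60m)$. ∎

*Proof of Theorem 3.1(ii).* Taking complements shows that $D(p,I)=D(p,1-I)$. We may therefore assume $s:=1-a-b\ge0$. Then $1-I=I+s$. Let $h_0\le1/100$ be a sufficiently small absolute constant.

**CASE I: $h\ge h_0$.** Put $\varepsilon=1/(16\sqrt n)$, which is at least $c\,r(n,t)$. The marginals $(a,1-a)$ and $(a-\varepsilon,1-a+\varepsilon)$ have $\Delta=0$ and $\Delta=\varepsilon$. The Kullback–Leibler divergence of the second sample law from the first is at most $n\varepsilon^2/(a(1-a))\le1/48$. Pinsker's inequality proves the claim.

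**CASE II: $h<h_0$.**

(CONSTRUCTION) For a small absolute constant $\gamma\le1/e$, set
$$m=\lceil4\log(e/h)\rceil,\qquad K=\lfloor1/(100h)\rfloor,\qquad \tau=\gamma\sqrt{hm/n}.$$
Using Lemma A.1, define
$$R^*=K\tau(\mu_0+\mu_1)/2,\qquad \varepsilon=K\tau(\mu_0-\mu_1)/4.$$
Since $K\tau/m\asymp\gamma\,r(n,t)$, we have $\varepsilon\ge c\gamma\,r(n,t)$. For small $h_0$ we have $m\le K$, so (1) gives $R^*+\tau\le C\gamma h$. Fix $\gamma$ so that $R^*+\tau\le h/2$.

Next choose a lattice spacing $g$ and a window length $\ell$. If $s\ge2h$, take $g=s/\lfloor s/(2h)\rfloor$ and $\ell=t$. Otherwise take $g=4h$ and $\ell=t+s$. In both cases,
$$2h\le g\le4h,\qquad g-\ell\ge h,\qquad I\cup(1-I)\subseteq[a,a+\ell]+g\mathbb Z. \tag{4}$$
Let $w=g-\ell-2R^*$, so that $2\tau\le w\le4h$. For $\xi\in[-1,1]^K$, define $p^\xi$ to have the following atoms:

- $K$ pairs of masses $g+\tau\xi_i$ and $g-\tau\xi_i$;
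- $\lceil w/t\rceil$ equal *filler* atoms of total mass $w$;
- two large atoms $A=a-R^*-w-Kg$ and $B=1-A-2Kg-w$.

We have $Kg,w\le1/25$ and $1/4\le a\le1/2$, so all masses are positive. They sum to one, and there are at most $C(1/h+h/t)$ of them.

(SEPARATION) Put $R=\tau\sum_i|\xi_i|$.

Suppose first that $R\le R^*-\varepsilon$. Every subset sum of the paired atoms lies in $g\mathbb Z+[-R,R]$. A sum containing $A$ but not $B$ therefore lies in
$$g\mathbb Z+[a-R^*-w-R,\ a-R^*+R]\ \subseteq\ g\mathbb Z+[a+\ell-g+\varepsilon,\ a-\varepsilon].$$
By (4), it is at distance at least $\varepsilon$ from both $I$ and $1-I$. Taking complements handles sums containing $B$ but not $A$. The remaining sums are at most $3/25$ or at least $22/25$. Thus $\Delta(p^\xi)\ge\varepsilon$.

Suppose instead that $R\ge R^*$. Consider sums made of $A$, exactly one atom from each pair, and any filler atoms. The smallest is $a-R^*-w-R<a$, and the largest is $a-R^*+R\ge a$. Switching within one pair changes a sum by at most $2\tau\le w$, while the fillers traverse an interval of length $w$ in steps of at most $t$. Consecutive values of these sums therefore differ by at most $t$. One of them lies in $I$, so $\Delta(p^\xi)=0$.

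Now draw the $\xi_i$ independently, all from $\nu_0$ or all from $\nu_1$. The mean of $R$ is $R^*+2\varepsilon$ or $R^*-2\varepsilon$, respectively. For small $h_0$, Chebyshev's inequality gives
$$\mathbb P(|R-\mathbb ER|>\varepsilon)\le K\tau^2/\varepsilon^2\le240^2m^2/K\le1/8.$$
Hence the first prior gives probability at least $7/8$ to $\Delta=0$, and the second gives probability at least $7/8$ to $\Delta\ge\varepsilon$.

(INDISTINGUISHABILITY) For each observation, record the pair or unpaired atom to which it belongs. The law of this record does not depend on $\xi$. Given the record, pair $i$ supplies $N_i$ signs, and different pairs are independent under either prior.

Relative to the uniform law on $\{\pm1\}^{N_i}$, the signs $\sigma_j$ of pair $i$ have density
$$\mathbb E\prod_j\Big(1+\frac\tau g\xi_i\sigma_j\Big)=\sum_{S\subseteq[N_i]}\Big(\frac\tau g\Big)^{|S|}\mathbb E\big[\xi_i^{|S|}\big]\prod_{j\in S}\sigma_j .$$
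Moments of order at most $m$ agree, and the others differ by at most $2$. By Cauchy–Schwarz and orthogonality, the total variation distance for this pair is at most
$$\Big(\sum_{l>m}\binom{N_i}l(\tau/g)^{2l}\Big)^{1/2}.$$
Since $N_i\sim\mathrm{Bin}(n,2g)$, we have $\mathbb E\binom{N_i}l\le(2ng)^l/l!$. Also $2n\tau^2/g\le\gamma^2m$. Summing over pairs and applying Jensen's inequality, the total variation distance between the two sample laws is at most
$$K\Big(\sum_{l>m}\frac{(\gamma^2m)^l}{l!}\Big)^{1/2}\le K\Big(\sum_{l>m}e^{-l}\Big)^{1/2}\le Ke^{-m/2}\le\frac14 .$$
The worst-case errors of any test thus sum to at least $1-\frac14-\frac18-\frac18=\frac12$. ∎

**Corollary A.2.** *Suppose $c_1\Delta_*(p)\le\Psi(p)\le c_2\Delta_*(p)$ for all $p$, where $0<c_1\le c_2$. Every estimator of $\Psi$ has worst-case expected error at least $c\,c_1r_n$, even over $d_u\le C(1/r_n+c_2/c_1)$.*

*Proof.* For $0<\kappa\le1/4$, apply Theorem 3.1(ii) to $I=[\frac12-\kappa r_n,\frac12+\kappa r_n]$. Here $h=r_n$. The null implies $\Delta_*\le\kappa r_n$. The alternative implies $\Delta_*\ge c_0r_n$, where $c_0$ is absolute and independent of $\kappa$.

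Choose $\kappa=\min\{1/4,\,c_0c_1/(2c_2)\}$. The values of $\Psi$ under the two hypotheses are then separated by at least $c_0c_1r_n/2$. Thresholding an estimator in the middle of this gap and applying Markov's inequality shows that its risk is at least $c_0c_1r_n/16$. ∎

## B. Stability of the identification region

In this appendix, $h>0$ is arbitrary. For a nonnegative list $z=(z_1,\dots,z_N)$, its *spread* is $\max_i z_i-\min_i z_i$. Let $T_z(l)$ be the sum of its $l$ largest entries, and put
$$L_z(\zeta)=\sum_i|z_i-\zeta|,\qquad\zeta\in\mathbb R.$$

Call two marginals $p,q$ *$(h,\delta)$-matched* if their atoms can be divided into lists $p^0,p^1,\dots$ and $q^0,q^1,\dots$ such that:

- every entry of $p^0$ and $q^0$ is at most $h$;
- for $j\ge1$, the lists $p^j,q^j$ have the same length $N_j$, and each has spread at most $h$;
- the numbers $\delta_j=\|L_{p^j}-L_{q^j}\|_\infty$ satisfy $\sum_{j\ge1}\delta_j\le\delta$.

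The identity
$$T_z(l)=\min_\zeta\Big\{l\zeta+\sum_i(z_i-\zeta)_+\Big\}=\min_\zeta\Big\{\Big(l-\frac N2\Big)\zeta+\frac{L_z(\zeta)+L_z(0)}2\Big\}$$
gives
$$|T_{p^j}(l)-T_{q^j}(l)|\le\delta_j\qquad(j\ge1,\ 0\le l\le N_j). \tag{5}$$
In particular, the total masses of $p^0$ and $q^0$ differ by at most $\delta$.

We use two classical facts.

- **Hobby–Rice theorem** (Hobby & Rice, 1965). For an integrable $f:[0,N]\to\mathbb R^k$, there is a step function $\chi$ with values $\pm1$ and at most $k$ sign changes such that $\int\chi f=0$.
- **Shapley–Folkman lemma** (Starr, 1969). Every point of a finite sum $\sum_i\operatorname{conv}W_i\subseteq\mathbb R^k$ can be written as $\sum_ix_i$, with $x_i\in\operatorname{conv}W_i$ for all $i$ and $x_i\in W_i$ for all but at most $k$ indices.

The next proof cuts and patches the cycles of two matchings, an idea from multi-budget matching (see Grandoni et al., 2014).

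**Lemma B.1.** *Let $z$ have spread at most $h$, let $v_1,\dots,v_N\in[0,1]^k$, and let*
$$W=\Big\{\sum_iz_iv_{\sigma(i)}:\ \sigma\text{ a permutation}\Big\}.$$
*Every point of $\operatorname{conv}W$ is within $4k^2h$ of $W$.*

*Proof.* Subtracting a constant from $z$ translates $W$, so assume $0\le z_i\le h$.

Take two points of $W$. After relabelling, they correspond to the identity and a permutation $\sigma$ whose cycles are blocks of consecutive integers, each shifted cyclically by one. Apply Hobby–Rice to the function equal to $z_i(v_i-v_{\sigma(i)})$ on $(i-1,i)$. Let $\chi_i$ be the sign just to the right of $i-1$. Set $\pi(i)=i$ if $\chi_i=1$, and $\pi(i)=\sigma(i)$ otherwise. At most $k$ unit intervals are cut, so $\sum_iz_iv_{\pi(i)}$ is within $kh$ of the midpoint of the two points.

Each value of $\pi$ has at most two preimages. A repeated value occurs only where $\chi_i=-1$ and $\chi_{\sigma(i)}=1$. A block with $j$ internal sign changes has at most $\lceil j/2\rceil\le j$ such places, so there are at most $k$ in total. Redirecting one preimage of each repeated value to a missing value makes $\pi$ a permutation, at a further cost of at most $kh$. Thus every midpoint of two points of $W$ is within $2kh$ of $W$.

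Let $\psi=\operatorname{dist}(\cdot,W)$. Replacing points by their nearest points in $W$ gives
$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2+2kh.$$
On a segment with endpoints in $W$, every point is the midpoint of an endpoint and another point of the segment. The maximum $M$ of $\psi$ on that segment satisfies $M\le M/2+2kh$, so $M\le4kh$. By induction, a convex combination of $j+1$ points of $W$ has $\psi\le4jkh$. Carathéodory's theorem allows $j\le k$. ∎

**Lemma B.2 (Stability).** *Let $p,q$ be $(h,\delta)$-matched.*

*(i) For every closed interval $I$, $\ |D(p,I)-D(q,I)|\le2\delta+h\,\mathbf 1\{|I|<h\}$.*

*(ii) For every nonempty compact $V\subseteq[0,1]^k$, $\ d_H(\mathcal S_V(p),\mathcal S_V(q))\le3\delta+4k^3h$.*

*Proof.* (i) Fix counts $\mathbf l=(l_j)_{j\ge1}$. Consider subsets with $l_j$ atoms from $p^j$ and any atoms from $p^0$. Their smallest and largest sums are the endpoints of
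$$J_{\mathbf l}(p)=\Big[\sum_{j\ge1}\big(T_{p^j}(N_j)-T_{p^j}(N_j-l_j)\big),\ \ \sum_ip^0_i+\sum_{j\ge1}T_{p^j}(l_j)\Big].$$
One can pass from the smallest sum to the largest by exchanges within groups and insertions from $p^0$. Each step has size at most $h$.

Let $D^\circ(p)=\min_{\mathbf l}\operatorname{dist}(J_{\mathbf l}(p),I)$. If $D^\circ(p)>0$, then $D(p,I)=D^\circ(p)$, because the endpoints are subset sums. If $D^\circ(p)=0$, the steps just described show that $D(p,I)\le h$, and that $D(p,I)=0$ when $|I|\ge h$. The same holds for $q$. By (5), corresponding endpoints for $p$ and $q$ differ by at most $2\delta$, which proves (i).

(ii) Take $x=\sum_up_uv_u\in\mathcal S_V(p)$, and let $x_j$ be the contribution of group $j$. For $j\ge1$, form $W_j$ as in Lemma B.1, using the weights $q^j$ and the vectors assigned to $p^j$.

Fix $\lambda$ with $\|\lambda\|_1\le1$, and sort its inner products with these vectors as $\alpha_1\ge\dots\ge\alpha_{N_j}$. Then $|\alpha_{N_j}|\le1$ and $\alpha_1-\alpha_{N_j}\le1$. Rearrangement, summation by parts and (5) give
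$$\lambda\cdot x_j\le\alpha_{N_j}T_{p^j}(N_j)+\sum_{l<N_j}(\alpha_l-\alpha_{l+1})T_{p^j}(l)\le\max_{y\in W_j}\lambda\cdot y+2\delta_j .$$
By convex separation, $x_j$ is within $2\delta_j$ of $\operatorname{conv}W_j$.

For group zero, write $x_0=(\sum_ip_i^0)\bar v$ with $\bar v\in\operatorname{conv}V$. This is within $\delta$ of $\sum_iq_i^0\bar v$. Hence $x$ is within $3\delta$ of a point of
$$\sum_{j\ge1}\operatorname{conv}W_j+\sum_i\operatorname{conv}(q_i^0V).$$
Apply Shapley–Folkman to that point. Each of the at most $k$ exceptional summands can be moved into its own set, at cost at most $4k^2h$ for $W_j$ and at most $h$ for $q_i^0V$. The result lies in $\mathcal S_V(q)$. Exchanging $p$ and $q$ completes the proof. ∎

## C. The estimator and the proof of Theorem 3.1(i)

**Lemma C.1.** *Let $Z_u\sim\mathrm{Poi}(\lambda_u)$, $1\le u\le N$, be independent, with all $\lambda_u\le\Lambda$ for a known $\Lambda>0$. There is an estimator with*
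$$\mathbb E\|\hat L-L_\lambda\|_\infty\le CN\sqrt{\Lambda/\log(eN)}.$$

*Proof.* Put $s=\sqrt\Lambda\,N^{1/8}$ and $\Omega=\sqrt{\log(eN)/(2\Lambda)}$, and define
$$\varphi(x)=|x|+se^{-|x|/s},\qquad \kappa(\omega)=\frac2\pi\,\frac{s^2}{1+s^2\omega^2}.$$
Then $|x|=\varphi(x)-\int_0^\infty\cos(\omega x)\kappa(\omega)\,d\omega$ and $\int_0^\infty\kappa=s$. Set
$$\hat L(\zeta)=\sum_u\varphi(Z_u-\zeta)-\int_0^\Omega\operatorname{Re}\Big(e^{-\mathrm i\omega\zeta}\sum_u(1+\mathrm i\omega)^{Z_u}\Big)\kappa(\omega)\,d\omega .$$
We bound three errors, each uniformly in $\zeta$.

*Truncation.* Frequencies above $\Omega$ contribute at most $2N/(\pi\Omega)$, which has the claimed order.

*The integral.* For $\omega\le\Omega$,
$$\mathbb E(1+\mathrm i\omega)^{Z_u}=e^{\mathrm i\omega\lambda_u},\qquad \mathbb E|1+\mathrm i\omega|^{2Z_u}=e^{\lambda_u\omega^2}\le(eN)^{1/2}.$$
By independence, the expected uniform error of the integral is at most $s\sqrt N(eN)^{1/4}\le C\sqrt\Lambda\,N^{7/8}$.

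*The smooth part.* The derivative $\varphi'$ is nondecreasing, takes values in $[-1,1]$, and is $(1/s)$-Lipschitz. Expand $\varphi(Z_u-\zeta)$ around $\lambda_u-\zeta$. The total remainder is at most $\sum_u(Z_u-\lambda_u)^2/(2s)$, whose mean is at most $\sqrt\Lambda\,N^{7/8}$. For the linear term, order the indices by $\lambda_u$. Summation by parts gives
$$\sup_\zeta\Big|\sum_u\varphi'(\lambda_u-\zeta)(Z_u-\lambda_u)\Big|\le3\max_l\Big|\sum_{u\le l}(Z_u-\lambda_u)\Big|.$$
By Doob's inequality, the right side has mean at most $6\sqrt{N\Lambda}$.

Since $N^{7/8}\le CN/\sqrt{\log(eN)}$, the lemma follows. ∎

**Algorithm 1 (The estimator $\hat p_h$).** Given $h\in[r_n,1]$, put $\beta=h/3$.

1. Compute frequencies $\tilde p$ from the first $\lfloor n/2\rfloor$ draws. For $j\ge1$, set $G_j=\{u:j\beta\le\tilde p_u<(j+1)\beta\}$ and $N_j=|G_j|$. Discard empty groups.
2. Draw an independent $M\sim\mathrm{Poi}(n/4)$. If $M>n/2$, return $\tilde p$. Otherwise let $Z_u$ be the counts in the next $M$ draws.
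3. Apply Lemma C.1 to $G_j$ with $\Lambda=n(j+2)\beta/4$. Rescale the result to $\hat L_j(\zeta)=(4/n)\hat L(n\zeta/4)$.
4. Choose lists $q^j\in[(j-1)\beta,(j+2)\beta]^{N_j}$, of combined mass at most one, that minimize $\sum_j\|L_{q^j}-\hat L_j\|_\infty$.
5. Split the remaining mass into finitely many atoms of size at most $h$. Return these together with the entries of the $q^j$.

The minimum in Step 4 exists, because the objective is continuous and the feasible set is compact and contains the pilot frequencies.

**Lemma C.2.** *For every $p$, there are an event $\mathcal E$ and a random $\delta$ such that $p$ and $\hat p_h$ are $(h,\delta)$-matched on $\mathcal E$, and*
$$\mathbb P(\mathcal E^c)\le Cn^{-1/2},\qquad \mathbb E[\delta\mathbf 1_{\mathcal E}]\le C\big(nh\log(e/h)\big)^{-1/2}.$$

*Proof.* Let $\mathcal E_1=\{\max_u|\tilde p_u-p_u|\le\beta\}$ and $\mathcal E=\mathcal E_1\cap\{M\le n/2\}$.

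An empirical distribution function from $N$ draws has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Each atom is a difference of two values of the distribution function. Since $\beta\ge r_n/3$,
$$\mathbb P(\mathcal E_1^c)\le2e^{-\lfloor n/2\rfloor\beta^2/2}\le Cn^{-1/2}.$$
Chebyshev's inequality gives $\mathbb P(M>n/2)\le4/n$.

On $\mathcal E$, the true lists $p^j=(p_u)_{u\in G_j}$ are feasible in Step 4, and every other atom of $p$ is at most $2\beta$. By minimality and the triangle inequality, $p$ and $\hat p_h$ are $(h,\delta)$-matched with
$$\delta=2\sum_j\|\hat L_j-L_{p^j}\|_\infty .$$

To bound this, extend the sample to an infinite sequence and define the counts and $\hat L_j$ for every $M$. Nothing changes on $\mathcal E$. Given the pilot sample, the counts are now independent $\mathrm{Poi}(np_u/4)$ variables. On $\mathcal E_1$, Lemma C.1 yields
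$$\mathbb E[\delta\mid\tilde p]\le\frac C{\sqrt n}\sum_jN_j\sqrt{\frac{j\beta}{\log(eN_j)}},\qquad\text{where }\ \sum_jj\beta N_j\le1. \tag{6}$$

Groups with $N_j\ge\beta^{-1/4}$ have $\log(eN_j)\ge\frac14\log(e/h)$. Since $\sum_jN_j\sqrt{j\beta}\le\beta^{-1/2}$, they contribute at most $C(nh\log(e/h))^{-1/2}$.

The other groups contain at most $2\beta^{-5/8}$ atoms in total. Indeed, those with $j\le\beta^{-3/8}$ contain at most $\beta^{-5/8}$ atoms, and the mass constraint in (6) gives the same bound for $j>\beta^{-3/8}$. By Cauchy–Schwarz, these groups contribute at most $Cn^{-1/2}\beta^{-5/16}$. This is also at most $C(nh\log(e/h))^{-1/2}$. ∎

*Proof of Theorem 3.1(i).* Take $h=\max\{t,r_n\}$ and $\hat\Delta=D(\hat p_h,I)$. The loss is at most one, so Lemmas B.2(i) and C.2 give
$$\mathbb E|\hat\Delta-\Delta(p)|\le C\,r(n,t)+r_n\mathbf 1\{t<r_n\}+Cn^{-1/2}.$$
If $t<r_n$, then $r(n,t)\asymp r_n$. Together with (1), this proves the claim. ∎

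## D. The proof of Theorem 4.1

(UPPER BOUND) Take $\hat p=\hat p_{r_n}$. Lemmas B.2(ii) and C.2 give (2). The choice $V=V_0$, $k=5$ gives the bound for the PI graph.

(LOWER BOUND) On $\mathbb R^5$, define the $7$-Lipschitz function
$$\Phi(P_{11},P_{10},P_{01},\theta_1,\theta_0)=|P_{11}-\tfrac12|+2(P_{10}+\theta_1-P_{11}).$$
We claim that
$$\min_{\mathcal G(p)}\Phi=\Delta_*(p). \tag{7}$$
Setting $e_u=\rho_{1u}=\mathbf 1\{u\in S\}$ gives $\Phi=|p(S)-\frac12|$, which proves one inequality.

For the other, take any model and put $z_u=e_u\rho_{1u}$. Then
$$e_u+\rho_{1u}-2z_u\ge2\sqrt{z_u}(1-\sqrt{z_u})\ge z_u(1-z_u)\ge\tfrac12\min\{z_u,1-z_u\}.$$
With $S=\{u:z_u>1/2\}$, it follows that
$$|p(S)-P_{11}|\le\sum_up_u\min\{z_u,1-z_u\}\le2(P_{10}+\theta_1-P_{11}).$$
Thus $\Delta_*(p)\le\Phi$, proving (7).

Any estimator $\hat{\mathcal G}$ now yields the estimator $\inf_{\hat{\mathcal G}}\Phi$ of $\Delta_*(p)$, with error at most $7d_H(\hat{\mathcal G},\mathcal G(p))$. Corollary A.2 with $c_1=c_2=1$ completes the proof. ∎

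## E. The proof of Theorem 4.2

**Lemma E.1.** *Let $P$ be a table with $\mathbb P(X=1)\in[\eta,1-\eta]$. Suppose a model on $q$ has $\eta$-overlap, and its cells $11$, $10$ and $01$ are each within $\varepsilon$ of those of $P$. Then there is a model on $q$ with $\eta$-overlap and table exactly $P$, in which each $\theta_x$ has changed by at most $3\varepsilon/\eta$.*

*Proof.* Move all $e_u$ linearly towards $\eta$, or all towards $1-\eta$, until $\sum_uq_ue_u=P_{11}+P_{10}$. Their total $q$-weighted change is at most $2\varepsilon$. The cells $11$ and $01$ are now within $3\varepsilon$ of their targets.

Next move all $\rho_{1u}$ linearly towards $0$, or all towards $1$, until $\sum_uq_ue_u\rho_{1u}=P_{11}$. Since $e_u\ge\eta$, this changes $\theta_1$ by at most $3\varepsilon/\eta$. Adjust the $\rho_{0u}$ in the same way, using $1-e_u\ge\eta$. ∎

*Proof of Theorem 4.2.* (UPPER BOUND) The regions are nonempty, since one can use the same mechanism in every stratum. Let $\varepsilon=d_H(\mathcal S_{V_\eta}(p),\mathcal S_{V_\eta}(\hat p))$. A model on either marginal with table $P$ can be approximated within $\varepsilon$ on the other, and then corrected by Lemma E.1. The corresponding regions are therefore within Hausdorff distance $2(1+3/\eta)\varepsilon$. Now apply (2).

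(LOWER BOUND) Every model with table (3) satisfies
$$\sum_up_u\big[\rho_{1u}(1-\eta-e_u)+(1-\rho_{1u})(e_u-\eta)\big]=\theta_1-\eta-P_{11}+P_{10}=\theta_1-\tfrac12 .$$
Under overlap, the factors $1-\eta-e_u$ and $e_u-\eta$ are nonnegative and sum to $1-2\eta$. With $S=\{u:\rho_{1u}>1/2\}$, we obtain
$$\theta_1-\tfrac12\ge(1-2\eta)\sum_up_u\min\{\rho_{1u},1-\rho_{1u}\}\ge(1-2\eta)|p(S)-\theta_1|.$$
The triangle inequality gives $\theta_1-\frac12\ge\frac12(1-2\eta)\Delta_*(p)$. Flipping both $X$ and $Y$ preserves the table, so $\frac12-\theta_0$ obeys the same bound. Hence $\mathrm{ATE}\ge(1-2\eta)\Delta_*(p)$.

Conversely, choose $S$ with $|p(S)-\frac12|=\Delta_*(p)$. Set $\rho_{1u}=\rho_{0u}=\mathbf 1\{u\in S\}$, with $e_u=1-\eta$ on $S$ and $e_u=\eta$ elsewhere. This model has $\theta_1=\theta_0=p(S)$, and its cells are within $\Delta_*(p)$ of (3). Lemma E.1 gives a model with table (3) in which both $\theta_1-\frac12$ and the ATE are at most $6\Delta_*(p)/\eta$.

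The tight lower bounds on $\theta_1-\frac12$ and on the ATE therefore both lie in
$$\big[\tfrac12(1-2\eta)\Delta_*(p),\ \ 6\Delta_*(p)/\eta\big].$$
Corollary A.2 completes the proof. ∎

## F. The proof of Proposition 5.1

Let $p$ be uniform on an odd number $d\in[8n^{1/3},8n^{1/3}+2]$ of values, so that $\Delta_*(p)=1/(2d)$. Put $z=\bar p-p$.

Hoeffding's inequality and a union bound give $\max_u|z_u|\le1/(8d)$ with probability tending to one. Since $n/d\to\infty$, the central limit theorem and uniform integrability give
$$\mathbb E\|z\|_1=(1+o(1))\sqrt{2d/(\pi n)}\ge17/d$$
for large $n$. Changing one draw changes $\|z\|_1$ by at most $2/n$, so its variance is $O(1/n)=o(d^{-2})$ by the Efron–Stein inequality. Thus $\|z\|_1\ge3/d$ with probability tending to one.

Assume both events. The sum of the $l$ largest entries of $z$ is concave in $l$, vanishes at $0$ and $d$, and has maximum $\|z\|_1/2$. At $l=(d-1)/2$, it is therefore at least $\|z\|_1/6\ge1/(2d)$.

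It follows that the $l$ largest atoms of $\bar p$ sum to at least $1/2$, while the $l$ smallest sum to less than $1/2$. Exchanging one atom at a time changes the sum by at most $1/(4d)$, so $\Delta_*(\bar p)\le1/(4d)$. By (7),
$$d_H(\mathcal G(\bar p),\mathcal G(p))\ge\frac1{28d}$$
with probability tending to one. Taking expectations proves the proposition. ∎
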